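# On the sharp integrability of the yield limit in optimal control of rigid-viscoplastic media

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider steady three-dimensional flows of a Bingham-type medium with the no-slip condition and a positive integrable yield limit $g$. Flows are understood as distributional solutions with velocity in $H^1_0$. Suppose that
$$\int_1^\infty \Big(s^2\int_{\{g>s\}}g\,dx\Big)^{-1}ds=\infty .$$
Then every flow satisfies the energy equality, and the optimal control problem is solvable under the usual assumptions on the other data. This was known for $g\in L_2$. If the integral converges, then for some rearrangement of $g$ there is a continuum of flows with zero force, and some $L_2$-tracking problem has no optimal solution.

**Аннотация.** Найдено необходимое и достаточное условие на функцию распределения суммируемого предела текучести, при котором для всех его перестановок слабые стационарные течения среды типа Бингама удовлетворяют энергетическому равенству, а задача оптимального управления разрешима при стандартных предположениях об остальных данных.

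## 1. Introduction

A Bingham medium stays rigid where the stress is below the yield limit $g$ and flows viscously where this limit is exceeded. In heterogeneous materials, such as the soils in landslide models [2], $g$ depends on the point.

The mathematical theory goes back to Duvaut and Lions [3], who replaced the equations of motion by a variational inequality. Control problems for such media are studied, for example, in [4, 5]. Artemov and Skobaneva [1] proved the existence of an optimal steady three-dimensional flow, and the energy equality for it, assuming only that $0<g\in L_2$. The exponent 2 is natural because it makes the plastic dissipation finite on the whole energy space. We know of no earlier result on the energy equality for all weak solutions, or on optimization over them, when $g\notin L_2$.

In this paper we determine how far the assumption $g\in L_2$ can be weakened in terms of the distribution function of $g$. Under the divergence condition in the abstract, the equations of motion remain equivalent to the variational inequality and the theorem of [1] remains true (Theorem 1). This covers the weak space $L_{2,\infty}$ and all $g$ with $g^2/\ln^2(e+g)\in L_1$. For every distribution violating the condition, we construct a yield limit with exactly that distribution for which both conclusions of [1] fail in the class of distributional solutions (Theorem 2). In particular, $\ln^2$ cannot be replaced by a higher power of the logarithm, nor $L_2$ by any $L_q$ with $q<2$.

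Theorem 1 uses the solenoidal Lipschitz truncation of [6, 7]. Zhikov [8] used Lipschitz truncation in a similar way for linear equations with unbounded coefficients, and divergence conditions of a related kind occur in the theory of Jacobians [9].

Theorem 2 uses a divergence-free field that is not orthogonal to some finite-energy gradient. This device comes from Zhikov's work on the Lavrentiev phenomenon. The closest examples are those of Balci, Diening and Surnachev [10], who construct such pairs for scalar problems in conjugate weak Lebesgue spaces. To match an arbitrary distribution we use a staircase laminate, a technique from [11, 12]; see [13] for laminates supported on singular matrices. We then turn these fields into exact Bingham flows with a prescribed force, and show that the set of flows is not closed in $L_2$.

## 2. Statement of the optimal control problem

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain, and put $\mathcal Ev=\frac12(\nabla v+\nabla v^{T})$. We study the problem
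$$(v\cdot\nabla)v-\operatorname{div}\sigma+\nabla p=f+u,\qquad \operatorname{div}v=0,\qquad v|_{\partial\Omega}=0,\tag{1}$$
$$\sigma=\mu(|\mathcal Ev|)\,\mathcal Ev+g\,\frac{\mathcal Ev}{|\mathcal Ev|}\ \text{ if }\mathcal Ev\ne0,\qquad |\sigma|\le g\ \text{ if }\mathcal Ev=0,\tag{2}$$
$$u\in U_{\rm ad},\qquad J(v,u)\to\min.\tag{3}$$
The unknowns are the velocity $v$, the stress deviator $\sigma$, the pressure $p$ and the control $u$. The data are the viscosity $\mu$, the yield limit $g=g(x)$, the force $f$, the set of controls $U_{\rm ad}$ and the cost $J$. We write $F=f+u$ for the total force.

## 3. Function spaces

We use the same symbols for spaces of scalar, vector and tensor functions. The scalar product of $L_2(\Omega)$ is $(\cdot,\cdot)$, and $\mathbb M$ is the Euclidean space of symmetric trace-free $3\times3$ matrices.

Let
$$V=\{v\in H^1_0(\Omega):\operatorname{div}v=0\},\qquad \|v\|_V=\|\mathcal Ev\|_{L_2}.$$
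By Korn's inequality this norm is equivalent to the $H^1$ norm. The set $\mathcal V$ of smooth compactly supported solenoidal fields is dense in $V$ [14, Ch. III]. For $0\le g\in L_1(\Omega)$ put
$$\phi_g(v)=\int_\Omega g|\mathcal Ev|\,dx,\qquad W=\{v\in V:\phi_g(v)<\infty\}.$$
Then $\mathcal V\subset W$, and $W=V$ if $g\in L_2$.

We shall use Bogovskii's theorem [14, Ch. III] in the following form. If $H=\{\rho<|x-x_0|<2\rho\}$ and $h\in L_2(H)$ has mean zero, then $h=\operatorname{div}y$ for some $y\in H^1_0(H)$ with $\|\nabla y\|_{L_2}\le C\|h\|_{L_2}$. The constant $C$ is absolute.

A *rearrangement* of $h\ge0$ is a function on $\Omega$ with the same distribution function $s\mapsto|\{h>s\}|$. The nonincreasing rearrangement on $(0,|\Omega|)$ is denoted by $h^*$. By Ryff's theorem [15, Ch. 2, §7], $h=h^*\circ\Theta$ a.e. for some measure-preserving map $\Theta\colon\Omega\to(0,|\Omega|)$.

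## 4. Main assumptions

We assume that:

- **(i)** $U_{\rm ad}\subset L_2(\Omega)$ is nonempty, bounded and sequentially weakly closed;
- **(ii)** $J\colon V\times L_2(\Omega)\to\mathbb R$ is sequentially weakly lower semicontinuous;
- **(iii)** the map $X\mapsto\mu(|X|)X$ is monotone;
- **(iv)** $\mu$ is continuous on $(0,\infty)$ and $0<\mu_0\le\mu\le\mu_1$;
- **(v)** $g>0$ a.e. and $g\in L_1(\Omega)$;
- **(vi)** $f\in L_2(\Omega)$.

The dividing condition is
$$\int_1^\infty\frac{ds}{s^2\,T_g(s)}=\infty,\qquad\text{where}\quad T_g(s)=\int_{\{g>s\}}g\,dx\tag{4}$$
and $1/0=\infty$. Since $T_g$ is nonincreasing, (4) is equivalent to $\sum_{j\ge0}2^{-j}/T_g(2^j)=\infty$.

**Remark 1.** These are the assumptions of [1] with $L_1$ in place of $L_2$ in (v). We have also added the continuity of $\mu$, which secures the hemicontinuity of the viscous operator used in [1].

**Remark 2.** Condition (4) holds if $|\{g>s\}|\le Cs^{-2}\ln s$ for large $s$, since then $T_g(s)\le C's^{-1}\ln s$.

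It also holds if $g^2/\ln^2(e+g)\in L_1$. In that case $\int_e^\infty T_g(s)\ln^{-2}s\,ds<\infty$ by Fubini's theorem, while
$$\infty=\Big(\int_e^\infty\frac{ds}{s\ln s}\Big)^2\le\int_e^\infty\frac{T_g(s)}{\ln^2s}\,ds\int_e^\infty\frac{ds}{s^2T_g(s)} .$$

On the other hand, let $\beta>2$ and $1<\alpha<\beta-1$, and suppose that $|\{g>s\}|=s^{-2}\ln^\alpha s$ for large $s$. Then $g^2/\ln^\beta(e+g)\in L_1$. But $T_g(s)\ge s^{-1}\ln^\alpha s$, so (4) fails.

## 5. Weak formulation: admissible pairs and optimal solutions

Define operators from $V$ to $V'$ by
$$\langle \mathbf Mv,w\rangle=\int_\Omega\mu(|\mathcal Ev|)\,\mathcal Ev:\mathcal Ew\,dx,\qquad \langle \mathbf Kv,w\rangle=-\int_\Omega v\otimes v:\mathcal Ew\,dx,\qquad \mathbf A=\mathbf M+\mathbf K .$$
The operator $\mathbf M$ is bounded, continuous and monotone. The operator $\mathbf K$ maps weakly convergent sequences to strongly convergent ones, and $\langle\mathbf Kv,v\rangle=0$. Hence $\mathbf A$ is pseudomonotone and $\langle\mathbf Av,v\rangle\ge\mu_0\|v\|_V^2$.

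**Definition 1.** A field $v\in V$ is a *weak solution* with force $F\in L_2$ if there is a measurable $\tau\colon\Omega\to\mathbb M$ such that
$$|\tau|\le g,\qquad \tau:\mathcal Ev=g|\mathcal Ev|\quad\text{a.e.},\tag{5}$$
$$\langle\mathbf Av,w\rangle+\int_\Omega\tau:\mathcal Ew\,dx=(F,w)\qquad\forall\,w\in\mathcal V.\tag{6}$$

With $\sigma=\mu(|\mathcal Ev|)\mathcal Ev+\tau$, this says exactly that (2) holds a.e. and that (1) holds in distributions for some $p$.

**Definition 2.** A pair $(v,u)\in V\times U_{\rm ad}$ is *admissible* if $v$ is a weak solution with force $f+u$. An *optimal solution* is a minimizer of $J$ on the set $G$ of admissible pairs.

The *energy defect* of a weak solution is
$$D(v)=\int_\Omega\mu(|\mathcal Ev|)|\mathcal Ev|^2dx+\phi_g(v)-(F,v).$$
The energy equality means that $D(v)=0$.

We shall also use variational inequalities of the form
$$\langle\mathbf Av,w-v\rangle+\Phi(w)-\Phi(v)\ge(F,w-v)\qquad\forall\,w\in\operatorname{dom}\Phi,\tag{7}$$
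where $v\in\operatorname{dom}\Phi$ is the unknown. In [1] admissible pairs are defined by (7) with $\Phi=\phi_g$. Theorem 1 shows in particular that the two definitions agree for $g\in L_2$.

## 6. The theorem on solvability

**Theorem 1.** *Assume (i)–(vi) and (4). For every $F\in L_2$, the weak solutions are exactly the solutions of (7) with $\Phi=\phi_g$. Each of them belongs to $W$ and satisfies $D(v)=0$. Problem (1)–(3) has an optimal solution.*

We need three lemmas. The first is standard and parallels the argument of [1].

**Lemma 1.** *Let $\Phi\colon V\to(-\infty,\infty]$ be convex and lower semicontinuous, with $\Phi(0)<\infty$ and $\Phi(w)\ge-C\|w\|_V$. Then (7) is solvable for every $F\in L_2$ and is equivalent to*
$$\langle\mathbf Mw,w-v\rangle+\langle\mathbf Kv,w\rangle+\Phi(w)-\Phi(v)\ge(F,w-v)\qquad\forall\,w\in\operatorname{dom}\Phi.\tag{8}$$
*The solutions are bounded in $V$ when $F$ ranges over a bounded set. The set of pairs $(v,F)$ satisfying (7) is sequentially weakly closed in $V\times L_2$.*

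*Proof.* By [16, Ch. 2, Theorem 8.5], inequality (7) is solvable whenever $\mathbf A$ is pseudomonotone, $\Phi$ is convex and lower semicontinuous with $\Phi(0)<\infty$, and $(\langle\mathbf Aw,w\rangle+\Phi(w))/\|w\|_V\to\infty$ as $\|w\|_V\to\infty$. These conditions hold here. Taking $w=0$ gives the bound.

Monotonicity of $\mathbf M$ gives (8) from (7). For the converse, replace $w$ in (8) by $v+t(w-v)$, use convexity, divide by $t$ and let $t\downarrow0$ (Minty's argument). Finally, (8) passes to weak limits because $V$ embeds compactly in $L_4$. $\square$

**Lemma 2** (cf. [6, 7]). *For each $w\in V$ there are a function $0\le m\in L_2(\Omega)$, a constant $C$ and fields $w^\lambda\in V$, $\lambda\ge1$, such that*
$$|\nabla w^\lambda|\le C\lambda,\qquad \nabla w^\lambda=\nabla w\ \text{ a.e. on }\{m\le\lambda\}.$$
*Each $w^\lambda$ is a weak-star limit in $W^1_\infty$ of a sequence from $\mathcal V$, and $w^\lambda\to w$ in $V$ as $\lambda\to\infty$.*

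*Proof.* By [17, Theorem 1.1], the range of $\operatorname{curl}\colon H^2_0(\Omega)\to V$ has finite codimension, and so it is closed. Since $\mathcal V$ is dense, $w=\operatorname{curl}\Psi+h$ with $\Psi\in H^2_0(\Omega)$ and $h\in\mathcal V$. Extend $\Psi$ by zero and let $m\in L_2(\mathbb R^3)$ be the maximal function of $|\nabla^2\Psi|$. The set $N=\{m\le\lambda\}\cup(\mathbb R^3\setminus\Omega)$ is closed.

For $x\in N\cap\Omega$, Poincaré's inequality on the balls $B(x,r)$ and summation over dyadic radii give an affine map $P_x$ with $P_x(x)=\Psi(x)$ and
$$r^{-3}\int_{B(x,r)}|\Psi-P_x|\le C\lambda r^2\qquad\forall\,r>0 .$$
For $x\notin\Omega$ put $P_x=0$. We claim that
$$\sup_{B(x,2r)}|P_x-P_y|\le C\lambda r^2,\qquad x,y\in N,\quad r=|x-y|.\tag{9}$$
The supremum of an affine map on a ball is controlled by the mean of its modulus over any subset occupying a fixed fraction of the ball. If $x,y\in\Omega$, use the subset $B(x,r)\subset B(y,2r)$. If $x\in\Omega$ and $y\notin\Omega$, use $B(y,r)\setminus\Omega$. On this set $\Psi=0$, and its measure is at least $cr^3$ because $\Omega$ is bounded and Lipschitz. The remaining cases are symmetric or trivial, so (9) holds.

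By (9) and Whitney's extension theorem [18, Ch. VI, Theorem 4], there is $\Psi^\lambda\in W^2_\infty(\mathbb R^3)$ with $\Psi^\lambda=\Psi$ on $N$ and $|\nabla^2\Psi^\lambda|\le C\lambda$. The derivatives of $\Psi^\lambda$ and $\Psi$ up to order two agree a.e. on $N$. Put $w^\lambda=\operatorname{curl}\Psi^\lambda+h$.

Since $\Psi^\lambda$ vanishes outside $\Omega$, a partition of unity, inward translations and mollification approximate it weak-star in $W^2_\infty$ by fields from $C_c^\infty(\Omega)$. Taking curls gives the approximation of $w^\lambda$. Finally,
$$\|w^\lambda-w\|_V^2\le C\int_{\{m>\lambda\}}(m^2+|\nabla w|^2)\,dx\to0.\qquad\square$$

**Lemma 3.** *If $g$ satisfies (v) and (4), and $0\le m\in L_2(\Omega)$, then*
$$\liminf_{\lambda\to\infty}\ \lambda\int_{\{m>\lambda\}}g\,dx=0 .$$

*Proof.* This is clear for bounded $g$, so let $T=T_g$ be positive everywhere. Suppose that the expression is at least $2c>0$ for all large $\lambda$. Put $\lambda_j=c/T(2^j)\to\infty$. Splitting the integral according to whether $g\le2^j$, we get for large $j$
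$$2c\le\lambda_j2^j|\{m>\lambda_j\}|+c .$$
Thus $|\{m>\lambda_j\}|\ge\theta_j:=2^{-j}T(2^j)$, and so $m^*\ge\lambda_j$ on $(0,\theta_j)$. Since $\theta_{j+1}\le\theta_j/2$,
$$\|m\|_{L_2}^2\ge\sum_{j\ge j_0}\lambda_j^2(\theta_j-\theta_{j+1})\ge\frac{c^2}2\sum_{j\ge j_0}\frac{2^{-j}}{T(2^j)}=\infty ,$$
a contradiction. $\square$

**Proof of Theorem 1.**

**Step 1.** Let $v,\tau$ satisfy (5) and (6), and let $w\in V$. Since $\tau\in L_1$, the fields $w^\lambda$ of Lemma 2 may be used in (6). Along a sequence $\lambda\to\infty$ provided by Lemma 3,
$$\Big|\int_{\{m>\lambda\}}\tau:\mathcal Ew^\lambda\,dx\Big|\le C\lambda\int_{\{m>\lambda\}}g\,dx\to0 .$$
Along the same sequence, therefore,
$$\int_{\{m\le\lambda\}}\tau:\mathcal Ew\,dx\to(F,w)-\langle\mathbf Av,w\rangle .$$
For $w=v$, relation (5) and monotone convergence give $\phi_g(v)=(F,v)-\langle\mathbf Av,v\rangle$. Hence $v\in W$ and $D(v)=0$. For $w\in W$ we get $(F,w)-\langle\mathbf Av,w\rangle\le\phi_g(w)$. Subtracting gives (7) with $\Phi=\phi_g$.

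**Step 2.** Conversely, let $v$ solve (7) with $\Phi=\phi_g$. The linear functional $\Lambda(w)=(F,w)-\langle\mathbf Av,w\rangle$ satisfies $\Lambda(w-v)\le\phi_g(w)-\phi_g(v)$ on $W$. Taking $w=0$ and $w=2v$, we deduce that
$$\Lambda(v)=\phi_g(v),\qquad |\Lambda(w)|\le\phi_g(w)\quad\forall\,w\in W.\tag{10}$$
By the Hahn–Banach theorem, the functional $g\,\mathcal Ew\mapsto\Lambda(w)$ extends to $L_1(\Omega;\mathbb M)$ with norm at most one. So $\Lambda(w)=\int\tau:\mathcal Ew\,dx$ on $W$, with $|\tau|\le g$. This gives (6), and the equality in (10) gives (5). This step does not use (4).

**Step 3.** By Steps 1 and 2, Lemma 1 and (i), the set $G$ is nonempty, bounded and sequentially weakly closed. A minimizing sequence thus has a weak limit point in $G$, which is optimal by (ii). $\square$

## 7. The theorem on unsolvability

**Theorem 2.** *Let $g_0\in L_1(\Omega)$ be positive a.e. and violate (4). Then $g_0$ has a rearrangement $g$ with the following properties, for every $\mu$ satisfying (iii) and (iv).*

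**(a)** *For every $F\in L_2$, including $F=0$, there is a continuum of weak solutions $v\in W$ with $D(v)>0$. They form an unbounded subset of $V$.*

**(b)** *For all $f$ and $U_{\rm ad}$ satisfying (vi) and (i), and every $u_0\in U_{\rm ad}$, there is $\tilde v\in L_2(\Omega)\setminus V$ such that problem (1)–(3) with*
$$J(v,u)=\|v-\tilde v\|_{L_2}^2+\nu\|u-u_0\|_{L_2}^2,\qquad\nu\ge0,$$
*has no optimal solution. The same holds if only velocities from $W$ are admitted.*

**(c)** *For some $F\in L_2$ there is a weak solution $v\in W$ with $D(v)<0$.*

The cost in (b) satisfies (ii), so the two theorems together give a criterion.

**Corollary.** *Let $0<g_0\in L_1(\Omega)$ and let $\mu$ satisfy (iii) and (iv). Each of the following statements holds for all rearrangements $g$ of $g_0$ if and only if $g_0$ satisfies (4):*

1. *problem (1)–(3) has an optimal solution for all data satisfying (i), (ii) and (vi);*
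2. *every weak solution satisfies the energy equality;*
3. *the only weak solution with zero force is $v=0$.*

**Remark 3.** For any $g\in L_1$ one can still minimize $J$ over the solutions of (7) with $\Phi=\phi_g$, by Lemma 1. For the yield limit of Theorem 2, however, that inequality describes only some of the solutions of (1), (2). The flows used in (a) and (b) dissipate more energy than the force supplies. Part (c) shows that excluding them by the energy inequality $D\le0$ restores neither the energy equality nor the equivalence with (7).

Call $\Sigma\colon\Omega\to\mathbb M$ a *residual stress* if $\operatorname{div}\Sigma=0$ in distributions and for every $\varepsilon>0$ there is $C_\varepsilon$ such that
$$|\Sigma|\le\varepsilon g+C_\varepsilon\quad\text{a.e.}\tag{11}$$
Residual stresses form a linear space. For such $\Sigma$ put
$$\ell_\Sigma(w)=\int_\Omega\Sigma:\mathcal Ew\,dx\quad(w\in W),$$
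$$\gamma_\Sigma(X)=g|X|-\Sigma:X,\qquad\Phi_\Sigma(w)=\int_\Omega\gamma_\Sigma(\mathcal Ew)\,dx\quad(w\in V).$$
The integrand is convex, and $\gamma_\Sigma(X)\ge\frac12g|X|-C|X|$. By Fatou's lemma and convexity, $X\mapsto\int\gamma_\Sigma(X)\,dx$ is weakly lower semicontinuous on $L_2$. Thus $\Phi_\Sigma$ satisfies the assumptions of Lemma 1, and its domain is $W$.

For fixed $F$, let $\mathcal S(\Sigma)$ be the set of solutions of (7) with $\Phi=\Phi_\Sigma$. By Lemma 1 it is nonempty and compact in $L_2$.

**Lemma 4.** *Every $v\in\mathcal S(\Sigma)$ is a weak solution with force $F$. Moreover,*
$$D(v)=\ell_\Sigma(v),\qquad \ell_\Sigma(w)-\phi_g(w)\le\langle\mathbf Av,w\rangle-(F,w)\quad\forall\,w\in W.\tag{12}$$

*Proof.* Repeat Step 2 above with $\Lambda(w)=(F,w)-\langle\mathbf Av,w\rangle+\ell_\Sigma(w)$. Relations (10) give (12). The resulting $\tau$ satisfies (5). It also satisfies (6), because $\ell_\Sigma$ vanishes on $\mathcal V$. $\square$

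The next lemma provides a stress for which $\ell_\Sigma$ does not vanish on $W$.

**Lemma 5.** *Let $g_0$ be as in Theorem 2, let $T=T_{g_0}$, and let $B$ be the unit ball. There are numbers $s_j=o(2^j)$ and compactly supported divergence-free fields $w^0\in H^1_0(B)$ and $\Sigma^0\in L_1(B;\mathbb M)$ such that:*

1. *$|\Sigma^0||\mathcal Ew^0|\in L_1(B)$ and $\int_B\Sigma^0:\mathcal Ew^0\,dx>0$;*
2. *$|\{|\Sigma^0|>50s_j\}|\le C_1|\{g_0>2^{j+1}\}|$ for some $C_1$ and all large $j$;*
3. *$\int_{\{\Sigma^0\ne0\}}h|\mathcal Ew^0|\,dx<\infty$ whenever $0\le h\in L_1(B)$ and $T_h\le CT$ for some $C$.*

*Proof.* **Step 1: numerical sequences.** The function $g_0$ is essentially unbounded. Put $d_i=|\{2^i<g_0\le2^{i+1}\}|$ for $i\ge0$, so that
$$\tfrac12T(2^j)\le\sum_{i\ge j}2^id_i\le T(2^j).$$
Choose $n(j)>j$ with $\sum_{i=j+1}^{n(j)}2^id_i\ge\frac14T(2^{j+1})$. Since (4) fails, there are $\eta_j\in(0,1]$ with $\eta_j\to0$ and $\sum_j\eta_j^{-2}2^{-j}/T(2^{j+1})<\infty$. Define
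$$s_i=\sup_{j\ge0}\eta_j\min\{2^i,2^{n(j)}\},\qquad L_j=\sum_{i\ge j}s_id_i .$$
The sequence $s_i$ is nondecreasing, $s_i\le2^i$ and $s_i=o(2^i)$. The sequence $L_j$ is positive, nonincreasing and tends to zero. Moreover $s_i\ge\eta_j2^i$ for $i\le n(j)$. Hence $s_j\ge\eta_j2^j$ and $L_{j+1}\ge\frac14\eta_jT(2^{j+1})$, and therefore
$$\sum_j\frac1{s_jL_{j+1}}<\infty.\tag{13}$$

**Step 2: splitting a gradient.** We work in the plane with coordinates $(r,z)$. Suppose that a Lipschitz function has gradient $(0,\alpha)$ on a rectangle $I\times I'$, and let $0<\alpha\le\beta$. Let $\zeta(z)\ge0$ be the sawtooth of period $|I'|/N$ that vanishes at the ends of $I'$, has slope $\beta-\alpha$ on the first fraction $\alpha/\beta$ of each period, and has slope $-\alpha$ on the rest. On the rectangle, add to the function
$$\min\{\zeta(z),\ \beta\operatorname{dist}(r,\partial I)\}.$$
The boundary values do not change. In two strips of width $O(1/N)$ the new gradient has norm at most $2\beta$. The remainder consists of finitely many rectangles. The gradient equals $(0,\beta)$ on the fraction $\alpha/\beta$ of the remainder, and zero on the rest of it. The same operation is available with $r$ and $z$ interchanged.

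**Step 3: iteration.** Choose $q_j>0$ with $T(q_j)\le2^{-j}L_{j+1}$. Then choose $\rho_j>0$ with
$$\rho_j\big(1+s_{j+1}+q_j+L_{j+1}^{-1}\big)^2\le2^{-j},\qquad\rho_j\le2^{-j}|\{g_0>2^{j+1}\}|.\tag{14}$$
Let $\Pi=(\frac14,\frac12)\times(0,\frac14)$. We construct Lipschitz functions $\psi_j,\omega_j$, supported in a fixed compact subset of $\Pi$, and decreasing finite unions of rectangles $Z_j$ such that
$$\nabla\psi_j=(s_j,0),\qquad\nabla\omega_j=(0,1/L_j)\qquad\text{on }Z_j .$$
Put $\kappa_j=s_j|Z_j|/L_j$. To start, take a square $Z_0\Subset\Pi$ and cut off the functions $s_0r$ and $z/L_0$ outside it.

Given stage $j$, first split $\nabla\omega_j$ on $Z_j$ with $\alpha=1/L_j$ and $\beta=1/L_{j+1}$. Let $P_j$ be the union of the rectangles where the new gradient is zero, and $Z_j'$ the union of those where it is $(0,1/L_{j+1})$.

Next split $\nabla\psi_j$ on $Z_j'$ with $\alpha=s_j$ and $\beta=s_{j+1}$. Let $Q_j$ be the union of the rectangles where the new gradient is zero, and $Z_{j+1}$ the union of those where it is $(s_{j+1},0)$. Let $R_j$ be the union of the strips from both splittings.

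We have $\kappa_{j+1}\le\kappa_j$. As $N\to\infty$ in the two successive splittings, $\kappa_{j+1}\to\kappa_j$ and $|R_j|\to0$. So we can keep $\kappa_{j+1}>\kappa_0/2$ and $|R_j|\le\rho_j$.

The functions are never changed again outside $Z_{j+1}$. On $Z_j\setminus Z_{j+1}$ their final gradients are as follows.

| Set | Area | $\lvert\nabla\psi\rvert$ | $\lvert\nabla\omega\rvert$ |
|---|---|---|---|
| $P_j$ | $\le\kappa_0(L_j-L_{j+1})/s_j=\kappa_0d_j$ | $s_j$ | $0$ |
| $Q_j$ | $\le\kappa_0L_{j+1}/s_j$ | $0$ | $1/L_{j+1}$ |
| $R_j$ | $\le\rho_j$ | $\le2s_{j+1}$ | $\le2/L_{j+1}$ |

By (13), (14) and $\sum s_jd_j<\infty$, the integrals of $|\nabla\psi|$, $|\nabla\omega|^2$ and $|\nabla\psi||\nabla\omega|$ over these sets are summable in $j$. In addition, $|Z_j|\to0$ and
$$\int_{Z_j}|\nabla\psi_j|=\kappa_jL_j\to0,\qquad\int_{Z_j}|\nabla\omega_j|^2=\frac{\kappa_j}{s_jL_j}\to0 .$$
Hence $\psi_j\to\psi$ in $W^1_1$ and $\omega_j\to\omega$ in $H^1$, and $|\nabla\psi||\nabla\omega|\in L_1$.

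Write $\{\psi,\omega\}=\psi_r\omega_z-\psi_z\omega_r$. The Jacobian of a compactly supported Lipschitz map has integral zero, while $\int_{Z_j}\{\psi_j,\omega_j\}=\kappa_j$. Thus $\int_{\Pi\setminus Z_j}\{\psi,\omega\}=-\kappa_j$, and so
$$\int_\Pi\{\psi,\omega\}\,dr\,dz\le-\kappa_0/2 .$$

**Step 4: passage to three dimensions.** In cylindrical coordinates $(r,\theta,z)$ put
$$w^0=r\omega\,e_\theta,\qquad b=\psi_ze_r-\psi_re_z,\qquad\Sigma^0=r^{-2}(b\otimes e_\theta+e_\theta\otimes b).$$
The following identities hold for smooth $\psi,\omega$, and hence for ours by approximation:
$$\operatorname{div}w^0=0,\qquad\mathcal Ew^0=\tfrac r2(\nabla\omega\otimes e_\theta+e_\theta\otimes\nabla\omega),$$
$$\operatorname{div}\Sigma^0=r^{-2}(\partial_rb_r+\partial_zb_z)\,e_\theta=0 .$$
Since $\Sigma^0:\mathcal Ew^0=-r^{-1}\{\psi,\omega\}$, its integral is at least $\pi\kappa_0$. This proves property 1.

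We have $|\Sigma^0|\le25|\nabla\psi|$. For large $j$, the set $\{|\nabla\psi|>2s_j\}$ lies, up to a null set, in $\bigcup_{i>j}P_i\cup\bigcup_{i\ge j}R_i$. By the table and (14), its area is at most $(\kappa_0+2)|\{g_0>2^{j+1}\}|$. Rotation about the axis multiplies measure by at most $\pi$. This proves property 2.

For property 3, denote the rotated sets by the same letters. The tensor $\mathcal Ew^0$ is bounded outside $Z_0$ and vanishes on each $P_j$, and $\Sigma^0$ vanishes on each $Q_j$. Finally,
$$\int_{R_j}h|\mathcal Ew^0|\,dx\le\frac2{L_{j+1}}\big(\pi\rho_jq_j+CT(q_j)\big)\le C'2^{-j}.\qquad\square$$

**Proof of Theorem 2.**

**Step 1: the yield limit.** Choose balls $B_k=B(x_k,r_k)$, $k\ge1$, such that the larger balls $B_k'=B(x_k,2^kr_k)$ are pairwise disjoint and contained in $\Omega$, and $C_1\sum r_k^3\le1$. Note that $|B_k'|\to0$. Extending by zero, put
$$\Sigma_k(x)=\Sigma^0\Big(\frac{x-x_k}{r_k}\Big),\qquad w_k(x)=w^0\Big(\frac{x-x_k}{r_k}\Big),\qquad\xi=\sum_k|\Sigma_k| .$$
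By Ryff's theorem $\xi=\xi^*\circ\Theta$. Define $g=g_0^*\circ\Theta$, which is a rearrangement of $g_0$. Up to null sets,
$$\{\xi>s\}=\{\Theta<|\{\xi>s\}|\},\qquad\{g>s\}=\{\Theta<|\{g_0>s\}|\}.$$

Property 2 therefore gives $\xi\le50s_j$ on $\{g\le2^{j+1}\}$ for all large $j$. Since $s_j=o(2^j)$, every $\Sigma_k$ satisfies (11) and is a residual stress.

Also $g\le\bar g:=g_0^*(|\{\xi>0\}|)<\infty$ on $\{\xi=0\}$. In particular,
$$g\le\bar g\quad\text{on }B_k'\setminus B_k.\tag{15}$$
The bound on $\{\xi=0\}$ and property 3, applied to $h(y)=g(x_k+r_ky)$, show that $w_k\in W$. Write $\ell_k=\ell_{\Sigma_k}$. By property 1, $\ell_k(w_k)>0$.

**Step 2: proof of (a).** Let $v\in\mathcal S(t\Sigma_1)$. Inequality (12) with $w=w_1$ gives $t\,\ell_1(w_1)\le C(1+\|v\|_V^2)$. So $\|v\|_V\to\infty$ as $t\to\infty$, uniformly over $\mathcal S(t\Sigma_1)$. For large $t$ it follows that
$$t\,\ell_1(v)=D(v)\ge\mu_0\|v\|_V^2-(F,v)>0 .$$
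Then $v$ determines $t$, so these nonempty sets are pairwise disjoint. Their elements are weak solutions by Lemma 4.

**Step 3: localized stresses of prescribed strength.** In Steps 3–5 we fix $F=f+u_0$. Let $\mathcal R$ be the set of finite linear combinations of the $\Sigma_k$. In this step and the next we prove the following.

*Claim. For every $\Sigma\in\mathcal R$, $n\ge1$ and $\varepsilon>0$ there is $\Sigma'\in\mathcal R$ such that every $v\in\mathcal S(\Sigma')$ satisfies $\|v\|_V>n$ and $\operatorname{dist}_{L_2}(v,\mathcal S(\Sigma))<\varepsilon$.*

We first record an extension property. For each $w\in W$ and each $k$ there is $y\in W$, vanishing outside $B(x_k,2r_k)$, with
$$\mathcal Ey=\mathcal Ew\ \text{ on }B_k,\qquad\|y\|_V\le C_0\|\mathcal Ew\|_{L_2(B_k)}.\tag{16}$$
To obtain it, subtract a rigid motion using Korn's inequality on $B_k$, extend to $H^1_0(B(x_k,2r_k))$, and correct the divergence in the shell by Bogovskii's theorem. By scaling, $C_0$ is absolute. By (15), $y\in W$.

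Put $a=2\mu_1C_0(n+1)$ and
$$\delta_k(t)=\sup\Big\{t\,\ell_k(w)-\int_{B_k}g|\mathcal Ew|\,dx:\ w\in W,\ \|\mathcal Ew\|_{L_2(B_k)}\le1\Big\}.$$
This convex function is finite on $\mathbb R$ by (11), hence continuous. Also $\delta_k(0)=0$, and $\delta_k(t)\to\infty$ as $t\to\infty$ because $\ell_k(w_k)>0$. Choose $t_k$ with $\delta_k(t_k)=a$. By homogeneity,
$$t_k\ell_k(w)\le\int_{B_k}g|\mathcal Ew|\,dx+a\|w\|_V\qquad\forall\,w\in W.\tag{17}$$

Take arbitrary $v_k\in\mathcal S(\Sigma+t_k\Sigma_k)$, with $k$ so large that $\Sigma=0$ on $B_k'$. By (12), (11) and (17),
$$D(v_k)=\ell_\Sigma(v_k)+t_k\ell_k(v_k)\le\phi_g(v_k)+(C+a)\|v_k\|_V .$$
The terms $\phi_g(v_k)$ cancel, so $(v_k)$ is bounded in $V$.

By the choice of $t_k$ and (16), there are $y_k\in W$, vanishing outside $B_k'$, with
$$\|y_k\|_V\le C_0,\qquad t_k\ell_k(y_k)-\int_{B_k}g|\mathcal Ey_k|\,dx\ge a/2 .$$
Since $|B_k'|\to0$, we have $y_k\rightharpoonup0$ in $V$, and (15) gives $\int_{B_k'\setminus B_k}g|\mathcal Ey_k|\,dx\to0$. The sequence $\mathbf Kv_k$ is precompact in $V'$, so $\langle\mathbf Kv_k,y_k\rangle\to0$. Inequality (12) with $w=y_k$ now gives $a/2\le\mu_1C_0\|v_k\|_V+o(1)$, that is,
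$$\liminf_{k\to\infty}\|v_k\|_V\ge n+1.\tag{18}$$

**Step 4: the added stress disappears in the weak limit.** Suppose that $v_k\rightharpoonup v$ in $V$ along a subsequence. We show that $v\in\mathcal S(\Sigma)$, using De Giorgi's device of choosing a good shell.

Fix $w\in W$ and put $e_k=v_k-w$. This sequence is bounded in $H^1$ and in $L_6$. The set $B_k'\setminus B_k$ consists of $k$ dyadic shells, so one of them, $H_k$, satisfies
$$\int_{H_k}(|\nabla e_k|^2+|e_k|^6)\,dx\le C/k .$$
Let $O_k\supset B_k$ be the ball enclosed by $H_k$. Let $\chi_k$ be a standard cut-off function equal to $1$ on $O_k$ and to $0$ outside the doubled ball. The function $\nabla\chi_k\cdot e_k=\operatorname{div}(\chi_ke_k)$ has mean zero on $H_k$.

Correcting $\chi_ke_k$ by Bogovskii's theorem, we obtain $z_k\in V$ that equals $e_k$ on $O_k$ and vanishes outside the doubled ball. By Hölder's inequality,
$$\|\nabla z_k\|_{L_2(H_k)}\le C\big(\|\nabla e_k\|_{L_2(H_k)}+\|e_k\|_{L_6(H_k)}\big)\to0 .$$
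By (15), $z_k\in W$. The $z_k$ are bounded in $V$ and vanish outside $B_k'$, so $z_k\rightharpoonup0$.

Test the variational inequality for $v_k$ with $w+z_k$. This field equals $v_k$ on $O_k$, so all terms containing $\Sigma_k$ cancel. By (15) and the estimates just obtained, the remaining contributions of $z_k$ tend to zero. Thus
$$\int_{\Omega\setminus O_k}\Big[\mu(|\mathcal Ev_k|)\mathcal Ev_k:\mathcal E(w-v_k)+\gamma_\Sigma(\mathcal Ew)-\gamma_\Sigma(\mathcal Ev_k)\Big]dx+\langle\mathbf Kv_k,w\rangle\ge(F,w-v_k)-o(1).$$
By (iii), the inequality persists when $\mu(|\mathcal Ev_k|)\mathcal Ev_k$ is replaced by $\mu(|\mathcal Ew|)\mathcal Ew$. Moreover, $\mathbf 1_{\Omega\setminus O_k}\mathcal Ev_k\rightharpoonup\mathcal Ev$ in $L_2$, and $\gamma_\Sigma(0)=0$. By weak lower semicontinuity we obtain $v\in W$ and (8) with $\Phi=\Phi_\Sigma$. Hence $v\in\mathcal S(\Sigma)$.

It follows that $\operatorname{dist}_{L_2}(v_k,\mathcal S(\Sigma))\to0$. This and (18) hold for every choice of the $v_k$. So the Claim holds with $\Sigma'=\Sigma+t_k\Sigma_k$ for large $k$.

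**Step 5: proof of (b).** The sets $K_n=\{v\in V:\|v\|_V\le n\}$ are compact in $L_2$. In this step all distances are taken in $L_2$.

Start with $\mathcal S_0=\mathcal S(0)$ and $\varepsilon_0=1$. By the Claim, choose inductively $\Sigma^{(n)}\in\mathcal R$ so that $\mathcal S_n=\mathcal S(\Sigma^{(n)})$ is disjoint from $K_n$ and lies in the $\varepsilon_{n-1}$-neighbourhood of $\mathcal S_{n-1}$. Then put
$$\varepsilon_n=\min\{\varepsilon_{n-1}/2,\ \operatorname{dist}(\mathcal S_n,K_n)/4\}>0 .$$

Pick $v^{(i)}\in\mathcal S_i$. For $i\ge n$ we have $\operatorname{dist}(v^{(i)},\mathcal S_n)\le2\varepsilon_n$. Since each $\mathcal S_n$ is compact and $\varepsilon_n\to0$, the sequence $v^{(i)}$ is totally bounded in $L_2$. Let $\tilde v$ be a limit point. Then
$$\operatorname{dist}(\tilde v,\mathcal S_n)\le\tfrac12\operatorname{dist}(\mathcal S_n,K_n),$$
so $\tilde v\notin K_n$ for every $n$. Thus $\tilde v\notin V$.

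By Lemma 4 the pairs $(v^{(i)},u_0)$ are admissible, and $v^{(i)}\in W$. Along a subsequence, $J(v^{(i)},u_0)\to0$. But $J>0$ on all of $V\times L_2$, so the infimum is not attained.

**Step 6: proof of (c).** Put $\Sigma=-\Sigma_1$, so that $\ell_\Sigma(w_1)<0$. Let $v_n$ solve (7) with zero force and
$$\Phi(w)=\Phi_\Sigma(w)+\tfrac n2\|w-w_1\|_{L_2}^2 .$$
Test with $v_n+t(w-v_n)$, use convexity, divide by $t$ and let $t\downarrow0$. This shows that $v_n\in\mathcal S(\Sigma)$ for the force $F_n=n(w_1-v_n)\in L_2$. Testing the latter inequality with $w_1$ gives
$$\mu_0\|v_n\|_V^2+\tfrac12\phi_g(v_n)+n\|v_n-w_1\|_{L_2}^2\le C\big(1+\|v_n\|_V+\|v_n\|_{L_4}^2\big).$$
Since $\|v\|_{L_4}^2\le\varepsilon\|v\|_V^2+C_\varepsilon\|v\|_{L_2}^2$, the left side is bounded as $n\to\infty$. Hence $v_n\rightharpoonup w_1$ in $V$, and $\phi_g(v_n)\le C$.

By (11), for each $\varepsilon>0$ the tensor $\Sigma$ is the sum of a bounded tensor and a tensor of norm at most $\varepsilon g$. Therefore $\ell_\Sigma(v_n)\to\ell_\Sigma(w_1)<0$. By Lemma 4, for large $n$ the field $v_n$ is a weak solution with force $F_n$ and $D(v_n)<0$.

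This completes the proof of Theorem 2. $\square$

## References

1. M. A. Artemov, A. V. Skobaneva, On optimal control in a model of rigid-viscoplastic media with Dirichlet boundary conditions, *Sib. Èlektron. Mat. Izv.* 14 (2017), 1463–1471; arXiv:1708.06643.
2. P. Hild, I. R. Ionescu, T. Lachand-Robert, I. Roşca, The blocking of an inhomogeneous Bingham fluid. Applications to landslides, *M2AN Math. Model. Numer. Anal.* 36 (2002), 1013–1026.
3. G. Duvaut, J.-L. Lions, *Inequalities in Mechanics and Physics*, Springer, 1976.
4. J. C. De los Reyes, On the optimal control of some nonsmooth distributed parameter systems arising in mechanics, arXiv:1711.08418.
5. V. G. Zvyagin, A. V. Zvyagin, M. V. Turbin, Optimal feedback control problem for the Bingham model with periodical boundary conditions on spatial variables, *Zap. Nauchn. Sem. POMI* 477 (2018), 54–86.
6. D. Breit, L. Diening, M. Fuchs, Solenoidal Lipschitz truncation and applications in fluid mechanics, *J. Differential Equations* 253 (2012), 1910–1942.
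7. D. Breit, L. Diening, S. Schwarzacher, Solenoidal Lipschitz truncation for parabolic PDEs, *Math. Models Methods Appl. Sci.* 23 (2013), 2671–2700.
8. V. V. Zhikov, Remarks on the uniqueness of a solution of the Dirichlet problem for second-order elliptic equations with lower-order terms, *Funct. Anal. Appl.* 38 (2004), 173–183.
9. P. Koskela, X. Zhong, Minimal assumptions for the integrability of the Jacobian, *Ricerche Mat.* 51 (2002), 297–311.
10. A. Kh. Balci, L. Diening, M. Surnachev, New examples on Lavrentiev gap using fractals, *Calc. Var. Partial Differential Equations* 59 (2020); arXiv:1906.04639.
11. D. Faraco, Milton's conjecture on the regularity of solutions to isotropic equations, *Ann. Inst. H. Poincaré Anal. Non Linéaire* 20 (2003), 889–909.
12. S. Conti, D. Faraco, F. Maggi, A new approach to counterexamples to $L^1$ estimates: Korn's inequality, geometric rigidity, and regularity for gradients of separately convex functions, *Arch. Ration. Mech. Anal.* 175 (2005), 287–300.
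13. D. Faraco, C. Mora-Corral, M. Oliva, Sobolev homeomorphisms with gradients of low rank via laminates, *Adv. Calc. Var.* 11 (2018), 111–138.
14. G. P. Galdi, *An Introduction to the Mathematical Theory of the Navier–Stokes Equations. Steady-State Problems*, 2nd ed., Springer, 2011.
15. C. Bennett, R. Sharpley, *Interpolation of Operators*, Academic Press, 1988.
16. J.-L. Lions, *Quelques méthodes de résolution des problèmes aux limites non linéaires*, Dunod, 1969.
17. M. Costabel, A. McIntosh, On Bogovskiĭ and regularized Poincaré integral operators for de Rham complexes on Lipschitz domains, *Math. Z.* 265 (2010), 297–320; arXiv:0808.2614.
18. E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970.
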